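# Distributed Constraint-coupled Resource Allocation under Recovery Deadlines: A Normal Form and Sharp Laws for Random Costs on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much steady-state accuracy a distributed resource allocation algorithm must give up in order to restore feasibility within $t$ rounds after its memory is corrupted. We consider all deterministic synchronous algorithms on a fixed undirected network of $n$ agents, with $m$ coupled constraints, compact local sets, continuous data and private costs. We prove that each such algorithm is matched or outperformed, on all cost profiles at once, by an anytime-feasible cascade of local resource pools. The deadline of the cascade is $O(mt)$ on grids of fixed dimension and on networks excluding a fixed minor, and $O(mt\log^2 n)$ in general. For convex data, its accuracy is given by an explicit convex program. We then consider large $d$-dimensional grids with identical convex local sets, identical affine coupling, and nondegenerate i.i.d. smooth strongly convex costs of finitely many types. The smallest expected optimality gap per agent is $\Theta(t^{-2})$ for $d=1$, $\exp(-\Theta(t^{4/3}))$ for $d=2$, and $\exp(-\Theta(t^d))$ for $d\ge3$. Finally, for convex equality-constrained problems with interior solutions, a cut condition determines the shortest deadline compatible with exact convergence on every network, up to a factor set by the relative interior margin.

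**Key words:** Distributed optimization; anytime feasibility; self-stabilization; fundamental limits.

## 1 Introduction

In a distributed resource allocation problem (DRAP), agents share limited resources by communicating with their neighbors. When the iterates are applied in real time, they must respect the resource limits long before the algorithm converges. If a fault corrupts the agents' variables, the limits must hold again by a deadline.

Wu, Zhu, Chen and Guan [1] formulated this combination of requirements. Their DanyRA algorithm meets a deadline by holding back a buffer, and a larger buffer gives faster recovery and lower accuracy. Their analysis leaves open how much of this loss is unavoidable. This paper asks for the best accuracy that *any* algorithm can achieve under a given deadline, and for an algorithm that achieves it.

### 1.1 Related works

The methods of [2,3] preserve feasibility from a feasible start. The flow in [5] reduces violations asymptotically, and [6] adds a recovery timer to a centralized flow. These works analyze particular algorithms. Lower bounds such as [7] concern convergence speed rather than recovery.

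The problem in [1] has coupling matrices of full row rank and no local constraints, so every agent can absorb any transfer of resources. In that setting the decomposition of [4] gives feasible decisions for all values of its auxiliary variables. One exchange therefore restores feasibility with no loss of accuracy. We study bounded local sets, where an agent may be unable to deliver what its neighbors believe it has promised.

Fast recovery of safety followed by slow recovery of optimality is called safe convergence in self-stabilization [8]. The link between recovery time and locality is classical, as is the relay mechanism used below [9]. Local gluing of configurations also appears in symbolic dynamics [10]. We use the standard technique of processing a network decomposition color by color [11,12]. The additional difficulty here is that the slack of a coupled inequality is a global quantity that no agent observes.

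The exponents in our grid laws are those of minimax matching [14,15]. In two dimensions we rely on estimates of Ding and Wirth [16] for the random field Ising model. Related cut bounds were used in [17] for power grids with limited line capacities. Our links have no capacity limits, and the obstruction comes from the deadline.

### 1.2 Contribution

The results concern deterministic synchronous algorithms with known constraints and private costs.

1) We develop a cascaded resource allocation (CasRA) algorithm that is anytime feasible and has a deadline independent of the size of the disturbance. For polytopic local sets, affine coupling and smooth strongly convex costs, it converges linearly without transmitting cost functions (Theorem 1).

2) We prove that cascades are a normal form. For compact local sets and continuous data, every algorithm with deadline $t$ is dominated on all cost profiles by one cascade. Its deadline is $O(mt)$ on planar networks, other networks excluding a fixed minor, and grids of fixed dimension, and $O(mt\log^2n)$ in general. Convexity is not needed if costs may be transmitted (Theorem 2).

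3) For the i.i.d. convex model of Assumption 2, we determine the optimal trade-off on grids of every dimension, up to a constant factor in the deadline and an additive $O(1/n)$ per agent. On a planar grid, a deadline of order $(\log n)^{3/4}$ is necessary and sufficient to keep the expected *total* gap bounded (Theorem 3).

4) For equality constraints with convex consumption sets and interior solutions, we characterize the shortest deadline compatible with exact convergence, up to a factor independent of the network (Theorem 4).

Section 2 gives the model and Section 3 the algorithm. Section 4 contains the main results, and Section 5 treats equality constraints. Section 6 gives an example and Section 7 concludes. Proofs are in the appendices.

*Notations:* Bold letters stack the variables of all agents, and $\preccurlyeq$ is the element-wise order. Distances and diameters of sets of agents are measured in the whole network. $\mathcal N_t(S)$ is the set of agents within distance $t$ of $S$. The *collar* $\partial_tS$ is the set of agents $i$ for which $\mathcal N_t(i)$ meets both $S$ and its complement. We write $\zeta(S)=\sum_{i\in S}\zeta_i$ and $a_+=\max\{a,0\}$.

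## 2 Problem Formulation

Consider the following DRAP on a graph $\mathcal G$ with agents $\mathcal N=\{1,\dots,n\}$, $n\ge2$:

$$
\min_{\mathbf x}\ f(\mathbf x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad x_i\in X_i,\quad\sum_{i=1}^ng_i(x_i)\preccurlyeq0. \tag{1}
$$

Here $g_i(x_i)\in\mathbb R^m$ is the consumption of agent $i$ minus its part of the budget. The optimal value is $f^\star$. Each cost $f_i$ belongs to a set $\mathcal F_i$ and is known only to agent $i$. The graph, the constraints and the sets $\mathcal F_i$ are known when the algorithm is designed.

**Assumption 1.** $\mathcal G$ is undirected and connected, each $X_i\subset\mathbb R^p$ is compact, all $f_i$ and $g_i$ are continuous, and (1) is feasible.

An *algorithm* gives each agent a memory $s_i$, with values in an arbitrary set and a prescribed initial value, together with arbitrary maps

$$
s_{i,k+1}=T_{i,k}\big((f_j,s_{j,k})_{j\in\mathcal N_1(i)}\big),\qquad x_{i,k}=O_{i,k}(f_i,s_{i,k}). \tag{2}
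$$

Computation and message size are unrestricted. The dependence on $k$ allows decaying stepsizes and buffers. A *disturbance* overwrites the memories of any set of agents.

**Definition 1.** An algorithm has *deadline* $t\ge1$ if $\mathbf x_{k_0+t}$ is feasible for every cost profile, every round $k_0$ and every memory content in round $k_0$. It is *anytime feasible* if all decisions of its undisturbed runs are feasible. The *steady-state cost* of an algorithm $\mathcal A$ is $J_{\mathcal A}(f)=\limsup_kf(\mathbf x_k)$ along the undisturbed run.

Fix an algorithm with deadline $t$ and a round $k\ge t$. Call $\omega=(f_i,s_{i,k-t})_{i\in\mathcal N}$ a *configuration*. Iterating (2) gives

$$
\mathbf x_k=\Phi(\omega). \tag{3}
$$

Our lower bounds use only three properties of this map:

- the configurations form a product set over the agents;
- $\Phi_i(\omega)$ depends only on $(\omega_j)_{j\in\mathcal N_t(i)}$;
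- every $\Phi(\omega)$ is feasible.

In particular, the bounds on steady-state cost do not need large disturbances. They remain valid if a disturbance can only replace $s_i$ by a value that agent $i$ holds in that round in some undisturbed run.

The goal is to find how small $J_{\mathcal A}(f)-f^\star$ can be among algorithms with a given deadline.

## 3 Algorithm Development

As in primal decomposition, we give each agent a share $b_i$ and require $g_i(x_i)\preccurlyeq b_i$. The shares that agent $i$ can comply with form the set

$$
\mathcal K_i=g_i(X_i)+\mathbb R^m_{\ge0}.
$$

An *endowment* is a vector $\mathbf b\in\prod_i\mathcal K_i$ with $\sum_ib_i=0$.

A *schedule* $\mathcal P=(\mathcal P_1,\dots,\mathcal P_L)$ is a sequence of partitions of $\mathcal N$, called layers, whose cells have diameter at most an integer $D\ge1$. Starting from a fixed endowment $\mathbf b^0$, the agents of each cell pool and redistribute their shares, one layer after another. The best outcome of this cascade is

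$$
\begin{aligned}
J(f;\mathcal P,\mathbf b^0)=\min_{\mathbf x,\mathbf b^1,\dots,\mathbf b^L}\ &f(\mathbf x)\\
\text{s.t.}\quad&x_i\in X_i,\quad g_i(x_i)\preccurlyeq b_i^L,\quad b_i^h\in\mathcal K_i,\\
&\textstyle\sum_{i\in U}b_i^h=\sum_{i\in U}b_i^{h-1}\quad(U\in\mathcal P_h,\ 1\le h\le L).
\end{aligned}\tag{4}
$$

Let $\mathcal R(\mathcal P,\mathbf b^0)$ be the set of decisions $\mathbf x$ allowed in (4).

*Proposition 1:* Under Assumption 1, the endowments form a nonempty compact set, and $\mathcal R(\mathcal P,\mathbf b^0)$ is a nonempty compact set of feasible points of (1). The value $J$ is lower semicontinuous in $\mathbf b^0$. If all $X_i,g_i,f_i$ are convex, then (4) is a convex program, even with $\mathbf b^0$ as a variable.

*Proof:* See Appendix A. ∎

Following the architecture of [1], we compute nominal variables and correct them minimally. The nominal decision is $x_i'$ and the nominal shares are $z_i=(z_i^1,\dots,z_i^L)$. They range over

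$$
W_i=\{(x,z):x\in X_i,\ z^h\in\mathcal K_i\ \text{for all }h,\ g_i(x)\preccurlyeq z^L\}.
$$

The correction is made layer by layer. It is solvable because a cell can always keep the shares it received from the preceding layer.

Variables are passed on by a *relay*. For each agent $j$ and each age $a\ge1$ with $\operatorname{dist}(i,j)\le a\le D$, agent $i$ stores a copy of the variables that $j$ held $a$ rounds ago. In each round it overwrites this copy with the copy of age $a-1$ held by the next agent on a shortest path to $j$, or by itself if $j=i$. Age zero refers to the variables themselves. By induction, a copy of age $a$ is correct after $a$ undisturbed rounds. We write $[\,\cdot\,]^-$ for copies of age $D$.

---

**Algorithm 1: CasRA**

*Parameters:* a schedule $\mathcal P$, an endowment $\mathbf b^0$, and $0<\alpha<1/2$. Set $v_i^0=b_i^0$ and $\lambda_i^{L+1}=0$.

*Initialization:* $b_i^h=b_i^0$, and $x_i\in X_i$ with $g_i(x_i)\preccurlyeq b_i^0$. The other variables are zero. All copies equal these initial values.

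In every round, agent $i$ performs the following steps, where $U_h$ is its cell in $\mathcal P_h$.

1. *Information exchange:* update the relay copies.
2. *Dual variable update:* for each $h$,
$$\lambda_i^h=\frac1{|U_h|}\sum_{j\in U_h}\big[\lambda_j^h+\alpha(v_j^h-v_j^{h-1})\big]^-.$$
3. *Nominal variable update:*
$$(x_i',z_i)\in\arg\min_{(x,z)\in W_i}\ f_i(x)+\sum_{h=1}^L(\lambda_i^h-\lambda_i^{h+1})^\top z^h+\frac{\|(x,z)-[(x_i',z_i)]^-\|^2}{2\alpha},$$
and $v_i=2z_i-[z_i]^-$.
4. *Share update:* for each $h$, project $([z_j^h]^-)_{j\in U_h}$ onto
$$\Big\{b\in\prod_{j\in U_h}\mathcal K_j:\ \sum_{j\in U_h}b_j=\sum_{j\in U_h}[b_j^{h-1}]^-\Big\},$$
and let $b_i^h$ be component $i$ of the result. If the set is empty, let $b_i^h=b_i^0$.
5. *Decision update:* let $x_i$ be the projection of $x_i'$ onto $\{x\in X_i:g_i(x)\preccurlyeq b_i^L\}$.

---

A projection is a nearest point, and ties are broken by a common rule. For polytopic $X_i$ and affine $g_i$, steps 4 and 5 are quadratic programs.

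For general data we also use the *cost-exchange version* of CasRA. It replaces steps 2 and 3 by relaying the costs through the whole network. Each agent solves (4) for the costs it has stored, using a common selection rule, and takes its part of the solution as $(x_i',z_i)$.

## 4 Convergence Analysis

We first analyze CasRA, then compare it with arbitrary algorithms, and finally compute the optimal trade-off on grids.

### 4.1 Convergence Analysis for CasRA Algorithm

*Theorem 1:* Under Assumption 1:

i) both versions of CasRA are anytime feasible and have deadline $LD$;

ii) from any memory content, the cost-exchange version outputs a minimizer of (4) after $\operatorname{diam}(\mathcal G)+LD$ rounds and thereafter;

iii) if the $X_i$ are polytopes, the $g_i$ are affine, and the $f_i$ are $\ell$-smooth and $\mu$-strongly convex, then from any memory content the decisions of Algorithm 1 converge R-linearly to the optimal decision of (4).

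*Proof:* See Appendix B. ∎

The rate in iii) depends on the instance. The deadline depends only on the schedule, and no buffer is held back.

### 4.2 A Normal Form for Algorithms with a Deadline

Partition $\mathcal N$ into clusters of diameter at most $\Delta$. Color them with $\chi$ colors so that distinct clusters of one color are more than $2t$ apart. The following choices are available.

- If $\mathcal G$ excludes a fixed minor, then $\chi=3$ and $\Delta=O(t)$, with a constant depending on the minor [13, Theorem 1.3].
- On a $d$-dimensional grid, cubes of side $2t$ colored by parity give $\chi=2^d$ and $\Delta\le2dt$.
- Every graph has a decomposition with $O(\log n)$ colors and diameter $O(\log n)$ in which clusters of one color are nonadjacent [11]. Applied to the $2t$-th power of $\mathcal G$, it gives $\chi=O(\log n)$ and $\Delta=O(t\log n)$.

For each color, the sets $\mathcal N_t(Q)$ of its clusters $Q$ are disjoint. Completing them with singletons gives a layer. Let $\mathcal P^{(t)}$ be the schedule that passes through these $\chi$ layers $m$ times. It depends only on $\mathcal G$, $t$ and $m$, and its deadline in Theorem 1 is

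$$
\bar t=m\chi(\Delta+2t).
$$

Let $\Phi$ be the map (3), and let $G_r(\omega)=\sum_ig_{i,r}(\Phi_i(\omega))\le0$ be the net use of resource $r$. A *sweep* along $H$ consecutive layers is a sequence of configurations $\omega^0,\dots,\omega^H$ in which step $h$ changes only clusters with the color of the $h$-th of these layers. The next lemma shows that along a sweep the global slack can be assigned to individual agents and passed on within cells.

*Lemma 1:* Fix a resource $r$ and a sweep, and put $u_i^h=g_{i,r}(\Phi_i(\omega^h))$. Suppose that $G_r(\omega)\le G_r(\omega^0)+a$ for all configurations $\omega$. Then there are numbers $\sigma_i^h\ge0$ with $\sum_i\sigma_i^0=a$ such that every cell $U$ of the $h$-th layer satisfies

$$
\sum_{i\in U}(u_i^h+\sigma_i^h)=\sum_{i\in U}(u_i^{h-1}+\sigma_i^{h-1}). \tag{5}
$$

*Proof:* See Appendix C. ∎

The initial slack in Lemma 1 depends on where the sweep ends, whereas an endowment must be fixed before the costs are known. We remove this dependence by first sweeping through configurations that nearly maximize the use of each resource. This is why the schedule has $m$ passes.

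*Theorem 2:* Under Assumption 1, let $\mathcal A$ be any algorithm with deadline $t$.

i) For each round $k\ge t$, there is an endowment $\mathbf b_k^0$ such that $\Phi(\omega)\in\mathcal R(\mathcal P^{(t)},\mathbf b_k^0)$ for all configurations $\omega$.

ii) There is a single endowment $\mathbf b^0$ such that

$$
J(f;\mathcal P^{(t)},\mathbf b^0)\le J_{\mathcal A}(f)\quad\text{for every cost profile }f. \tag{6}
$$

Hence the cost-exchange version of CasRA, with deadline $\bar t$, is at least as accurate as $\mathcal A$ on every profile. The same holds for Algorithm 1 under the conditions of Theorem 1 iii).

*Proof:* See Appendix D. ∎

Up to the factor $\bar t/t$ in the deadline, designing an algorithm thus reduces to choosing $\mathbf b^0$. For example, take convex data and a finitely supported distribution of cost profiles. Then $\min_{\mathbf b^0}\mathbb EJ(f;\mathcal P^{(t)},\mathbf b^0)$ is a finite-dimensional convex program. No algorithm with deadline $t$ has a smaller expected cost, and CasRA attains its value with deadline $\bar t$.

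### 4.3 Trade-off between Convergence Accuracy and Recovery Deadline

Let $B$ bound the oscillation (maximum minus minimum) of every component of every $g_i$ on $X_i$.

*Lemma 2:* For any two configurations $\omega,\omega'$ and any $S\subseteq\mathcal N$,

$$
\sum_{i\in S}g_i(\Phi_i(\omega))+\sum_{i\notin S}g_i(\Phi_i(\omega'))\preccurlyeq B|\partial_tS|\mathbf 1. \tag{7}
$$

*Proof:* Take the configuration that equals $\omega$ on $S$ and $\omega'$ elsewhere. Its decision is feasible, and outside $\partial_tS$ it agrees with the decisions on the left of (7). ∎

We apply this bound to a homogeneous network with random costs.

**Assumption 2.** All agents have the same compact convex set $X$ and the same affine map $g$. The costs are i.i.d., drawn from a finite set of $\ell$-smooth, $\mu$-strongly convex functions. There is a price $\lambda^\star\succcurlyeq0$ for which the responses

$$
y_i=\arg\min_{x\in X}\ f_i(x)+\lambda^{\star\top}g(x),\qquad\bar y=\mathbb Ey_i,
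$$

satisfy:

- (a) $g(\bar y)\preccurlyeq0$ and $\lambda^{\star\top}g(\bar y)=0$;
- (b) $y_i\in\operatorname{int}X$ with positive probability;
- (c) for some resource $r$, $g_r(\bar y)=0$ and $g_r(y_i)$ is not almost surely constant.

Condition (a) says that $\lambda^\star$ is the optimal multiplier for an infinite population. Conditions (b) and (c) say that some agents have room to adjust and that the demand for some scarce resource varies. Define

$$
\operatorname{gap}(t)=\inf_{\mathcal A\text{ with deadline }t}\frac{\mathbb E[J_{\mathcal A}(f)-f^\star]}n,\qquad
\psi_d(t)=\begin{cases}t^{-2},&d=1,\\ \exp(-t^{4/3}),&d=2,\\ \exp(-t^d),&d\ge3.\end{cases}
$$

*Theorem 3:* Under Assumptions 1 and 2, there is a constant $C$, depending only on $d$ and the data in Assumption 2, such that the following hold for all $t\ge C$.

i) On the grid $\{1,\dots,N\}^d$ with $n=N^d$,

$$
\psi_d(Ct)-\frac Cn\ \le\ \operatorname{gap}(t)\ \le\ \psi_d(t/C)+\frac Cn. \tag{8}
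$$

ii) A cascade with $\mathbf b^0=0$ and at most $2d+1$ layers achieves the upper bound. Every one-layer cascade with $D\le t$ on this grid has expected gap per agent at least $t^{-d}/C-C/n$.

iii) On every connected network, $\operatorname{gap}(t)\le C/t^2+C/n$.

*Proof:* See Appendix E. ∎

The table summarizes (8). Its last column is the shortest deadline for which the expected total gap stays below a sufficiently large constant.

| Network | Optimal gap per agent as $n\to\infty$ | Deadline for a bounded total gap |
|---|---|---|
| Path | $\Theta(t^{-2})$ | $\Theta(\sqrt n)$ |
| Planar grid | $\exp(-\Theta(t^{4/3}))$ | $\Theta((\log n)^{3/4})$ |
| Grid with $d\ge3$ | $\exp(-\Theta(t^d))$ | $\Theta((\log n)^{1/d})$ |

A one-layer cascade assigns fixed budgets to clusters, so it averages demand over only $O(t^d)$ agents. With a few more layers, a cluster can receive resources from one neighbor and pass them to another. For $d\ge2$, this balances exponentially larger regions under the same deadline.

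## 5 DRAPs with a Global Equality Constraint

Violation robustness for equality constraints is left open in [1]. In this section, feasibility means $x_i\in X_i$ and

$$
\sum_{i=1}^ng_i(x_i)=0. \tag{9}
$$

Theorems 1 and 2 apply after writing (9) as two inequalities. For interior solutions we can also remove the dependence on the network decomposition.

Call a feasible $\mathbf x$ *$\rho$-interior* if $g_i(x_i)+[-\rho,\rho]^m\subseteq g_i(X_i)$ for all $i$, where $\rho>0$. Fix a $\rho$-interior point $\mathbf x^0$. Let $\mathcal X_t$ be the set of $\rho$-interior points $\mathbf x$ such that

$$
\Big\|\sum_{i\in S}\big(g_i(x_i)-g_i(x_i^0)\big)\Big\|_\infty\le B|\partial_tS|\quad\text{for all }S\subseteq\mathcal N. \tag{10}
$$

*Theorem 4:* Suppose that Assumption 1 holds for (9) and that each $g_i(X_i)$ is convex.

i) If an algorithm with deadline $t$ converges to $\mathbf x^0$ for one cost profile and to a $\rho$-interior point $\mathbf x$ for another, then $\mathbf x\in\mathcal X_t$.

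ii) There is an anytime-feasible algorithm with deadline at most $9Bt/\rho$ that exchanges costs and reaches a minimizer of $f$ over $\mathcal X_t$ in finitely many rounds, for every cost profile and memory content.

*Proof:* See Appendix F. ∎

Consider a family of cost profiles whose optimal solutions are unique and $\rho$-interior, one of them being $\mathbf x^0$. Let $t^\star$ be the least $t\ge1$ for which all these solutions satisfy (10). By Theorem 4, the shortest deadline compatible with exact convergence on the family lies between $t^\star$ and $9Bt^\star/\rho$.

On expanders this deadline is independent of $n$. Suppose that $|\mathcal N_1(S)|\ge(1+\eta)|S|$ whenever $|S|\le n/2$. For such $S$, the collar contains at least $\eta|S|$ agents outside $S$, and all but $(1+\eta)^{-t}|S|$ agents inside $S$. So $|\partial_tS|\ge|S|$ once $(1+\eta)^{-t}\le\eta$. Every feasible point then satisfies (10), which is invariant under complementing $S$.

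## 6 An Illustrative Example

Let $X=[0,1]$, $g(x)=x-\frac12$ and $f_i(x)=\frac12(x-a_i)^2$, where $a_i=1$ for a busy agent and $a_i=\frac12$ for an idle one.

First take a path of even length in which one half is busy. The optimum gives $\frac34$ to busy agents and $\frac14$ to idle ones, so the busy half imports $n/8$ units. Apply (7) to this profile and its mirror image, with $B=1$ and $|\partial_tS|\le2t$. In each round $k\ge t$, one of the two busy halves imports at most $t$ units. For $t\le n/8$, strong convexity gives a steady-state gap per agent of at least $\frac14(\frac14-\frac{2t}n)^2$ on one of the two profiles.

Now let each agent be busy independently with probability $\frac12$. Assumption 2 holds with $\lambda^\star=\frac14$ and $y_i\in\{\frac14,\frac34\}$. A bounded expected total gap then needs a deadline of order $\sqrt n$ on the path, and only $(\log n)^{3/4}$ on the square grid.

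## 7 Conclusion

We have shown that algorithms with a recovery deadline reduce to cascades of local pools. For a fixed number of resources, the reduction loses only a constant factor in the deadline on grids of fixed dimension and on networks excluding a fixed minor. For i.i.d. convex costs on grids, the optimal trade-off is polynomial in one dimension and faster than exponential in higher dimensions.

We do not know whether the factors $m$ and $\log^2n$ in Theorem 2 are necessary. Limits on message size, asynchronous operation and disturbances of the constraint data are outside the present model.

## Appendix A. Proof of Proposition 1

Each $\mathcal K_i$ is closed and bounded below, so the zero-sum condition makes the set of endowments compact. An endowment is obtained from a feasible point of (1) by giving all its slack to one agent.

In (4), every $\mathbf b^h$ is an endowment, so $\mathbf x$ is feasible for (1). The choice $\mathbf b^h=\mathbf b^0$ is always allowed. The set of all admissible tuples $(\mathbf b^0,\dots,\mathbf b^L,\mathbf x)$ is compact, which gives compactness of $\mathcal R$ and lower semicontinuity of $J$. For convex data, $\mathcal K_i$ is convex, and hence so is this set of tuples. ∎

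## Appendix B. Proof of Theorem 1

Start from any memory content in round $k_0$. All copies of age $D$ are correct from round $k_0+D$ on.

**Part i).** We show by induction that $\mathbf b^h$ is an endowment in all rounds $k\ge k_0+hD$. This holds for the constant $\mathbf b^0$. If $[\mathbf b^{h-1}]^-$ is an endowment, each set in step 4 is nonempty. All members of a cell compute the same projection, so the cell sums are preserved and $\mathbf b^h$ is an endowment. Step 5 then gives a feasible decision for $k\ge k_0+LD$. Under the prescribed initialization, the same argument applies in every round.

**Part ii).** After $\operatorname{diam}(\mathcal G)$ rounds, the nominal variables form a fixed solution $(\hat{\mathbf x},\hat{\mathbf z})$ of (4). By induction, $\mathbf b^h=\hat{\mathbf z}^h$ after a further $hD$ rounds. Step 5 then returns $\hat{\mathbf x}$.

**Part iii).** Rounds in different residue classes modulo $D$ evolve separately, so fix one class. Put $w=(\mathbf x',\mathbf z)$, and let $F$ be $f$ plus the indicator of the polyhedron $W=\prod_iW_i$. Let $\Pi_h$ be the orthogonal projector that averages over the cells of $\mathcal P_h$. Define $A$ and $e$ by

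$$
(Aw-e)^h=\Pi_h(\mathbf z^h-\mathbf z^{h-1}),\qquad\mathbf z^0=\mathbf b^0.
$$

Then $\|A\|\le2$. After one iteration, $\lambda^h$ is constant on cells. From then on, steps 2 and 3 are the primal–dual iteration of [18]. After shifting the index of $\lambda$, it reads

$$
w^+=\operatorname{prox}_{\alpha F}(w-\alpha A^\top\lambda),\qquad\lambda^+=\lambda+\alpha\big(A(2w^+-w)-e\big).
$$

As in [19], for $u=(w,\lambda)$ this means $H(u-u^+)\in\mathcal T(u^+)$, where

$$
\mathcal T(u)=\big(\partial F(w)+A^\top\lambda,\ e-Aw\big),\qquad H=\begin{pmatrix}I/\alpha&-A^\top\\-A&I/\alpha\end{pmatrix}\succ0.
$$

The KKT set $Z=\mathcal T^{-1}(0)$ is nonempty because the constraints are polyhedral. All its points have the same decision $\hat{\mathbf x}$. Monotonicity of $\mathcal T$ gives

$$
\|u^+-\hat u\|_H^2\le\|u-\hat u\|_H^2-\|u^+-u\|_H^2\qquad(\hat u\in Z). \tag{11}
$$

Thus the iterates are bounded and the residual $\varrho=\|H(u-u^+)\|$ tends to zero. With $\delta=\operatorname{dist}(u^+,Z)$, strong convexity gives $\mu\|\mathbf x'^+-\hat{\mathbf x}\|^2\le\varrho\delta$.

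Let $N_W$ be the normal cone of $W$. The multifunction

$$
\mathcal T_0(u)=\big((\nabla f(\hat{\mathbf x}),0)+N_W(w)+A^\top\lambda,\ e-Aw,\ \mathbf x'-\hat{\mathbf x}\big)
$$

is polyhedral and has zero set $Z$. By Robinson's theorem [20], there is $\kappa$ such that $\operatorname{dist}(u,Z)\le\kappa\operatorname{dist}(0,\mathcal T_0(u))$ whenever the right side is sufficiently small. Hence, eventually,

$$
\delta\le\kappa\Big(\varrho+(\ell+1)\sqrt{\varrho\delta/\mu}\Big),
$$

so $\delta=O(\varrho)$. By (11), the $H$-distance to $Z$ decreases geometrically, and so do the steps. Therefore $w$ converges R-linearly to a solution $(\hat{\mathbf x},\hat{\mathbf z})$ of (4).

Hoffman's bound [21] states that the distance to a nonempty polyhedron is at most a constant times the constraint residual, uniformly in the right-hand side. Applied to step 4, it gives

$$
\|\mathbf b^h-\hat{\mathbf z}^h\|\le2\|[\mathbf z^h]^--\hat{\mathbf z}^h\|+\kappa'\|[\mathbf b^{h-1}]^--\hat{\mathbf z}^{h-1}\|.
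$$

By induction, each $\mathbf b^h$ converges R-linearly to $\hat{\mathbf z}^h$. The same bound for step 5 shows that $\mathbf x$ converges R-linearly to $\hat{\mathbf x}$, and this limit is common to all residue classes. ∎

## Appendix C. Proof of Lemma 1

We use Gale's theorem [22]. Consider a finite directed network with capacities in $[0,\infty]$ and node supplies summing to zero. A flow whose net outflows equal the supplies exists if and only if the supply of each node set is at most the capacity leaving it.

The case $H=0$ is immediate, since $a\ge0$. Otherwise, build a network with the following nodes:

- a source with supply $a$;
- for each cell $U$ of the $h$-th layer, a node $(h,U)$ with supply $-\sum_{i\in U}(u_i^h-u_i^{h-1})$;
- a sink whose supply makes the total zero.

For each agent $i$, add a directed path of infinite capacity from the source, through the successive cells containing $i$, to the sink. Given a flow, let $\sigma_i^0,\dots,\sigma_i^H$ be its values along this path. Flow balance gives $\sum_i\sigma_i^0=a$ and (5).

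By Gale's theorem applied to complements, it suffices to show that every node set $V$ with no entering arc has nonnegative supply. If $V$ is empty, its supply is zero. If $V$ contains the sink, it contains every node and again has supply zero. Otherwise, $V$ contains the source and exactly the first $\tau(i)$ cells on the path of each agent $i$, for some $\tau(i)\ge0$. Its supply is

$$
a-\sum_i\big(u_i^{\tau(i)}-u_i^0\big). \tag{12}
$$

Define a configuration by $\omega_j=\omega_j^{\tau(j)}$. We claim that $\Phi_i(\omega)=\Phi_i(\omega^{\tau(i)})$.

Let $j\in\mathcal N_t(i)$, and suppose that the configuration of $j$ changes at step $h$. Then $j$ lies in a cluster $Q$ of that step's color, and both $i$ and $j$ lie in the cell $\mathcal N_t(Q)$. Thus $h\le\tau(i)$ if and only if $h\le\tau(j)$. So the configuration of $j$ does not change between $\tau(i)$ and $\tau(j)$, and $\omega_j=\omega_j^{\tau(i)}$. The claim follows from the locality of $\Phi_i$.

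Consequently, (12) equals $a+G_r(\omega^0)-G_r(\omega)\ge0$. ∎

## Appendix D. Proof of Theorem 2

**Part i).** Fix $k$ and $\varepsilon>0$. For each resource $r$, choose a configuration $\omega^{[r]}$ with $G_r(\omega^{[r]})\ge\sup G_r-\varepsilon$. Let $\omega^{[m+1]}=\omega$ be arbitrary.

Define a sweep $\omega^0,\dots,\omega^L$ along $\mathcal P^{(t)}$, where $L=m\chi$. It starts at $\omega^{[1]}$, and pass $r$ replaces $\omega^{[r]}$ by $\omega^{[r+1]}$ one color at a time.

Fix $r$ and put $H=(r-1)\chi$, so that $\omega^H=\omega^{[r]}$. Apply Lemma 1 twice.

- On $\omega^0,\dots,\omega^H$, take $a=-G_r(\omega^0)$, which is allowed because $G_r\le0$. This gives numbers $\sigma_i^h$ for $h\le H$. This part of the sweep does not involve $\omega$, so we choose them independently of $\omega$.
- On $\omega^H,\dots,\omega^L$, take $a=\varepsilon$. This gives numbers $\tilde\sigma_i^h$ for $h\ge H$, with $\sum_i\tilde\sigma_i^H=\varepsilon$.

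Set

$$
b_{i,r}^h=g_{i,r}(\Phi_i(\omega^h))+\sigma_i^{\min\{h,H\}}+\tilde\sigma_i^{\max\{h,H\}},
$$

and do this for every $r$. By (5), all cell sums are preserved. Moreover, $b_i^h\succcurlyeq g_i(\Phi_i(\omega^h))$, so $b_i^h\in\mathcal K_i$ and $b_i^L\succcurlyeq g_i(\Phi_i(\omega))$.

The numbers $g_{i,r}(\Phi_i(\omega^0))+\sigma_i^0$ form an endowment $\bar{\mathbf b}(\varepsilon)$ that does not depend on $\omega$. The initial shares constructed above differ from it by at most $\varepsilon$ in each entry.

Choose a sequence $\varepsilon\to0$ along which $\bar{\mathbf b}(\varepsilon)$ converges to an endowment $\mathbf b_k^0$. For each fixed $\omega$, the constructed shares are bounded below and sum to $\varepsilon\mathbf 1$ in each layer. They therefore converge along a further subsequence. Since the $\mathcal K_i$ are closed, the limit shows that $\Phi(\omega)\in\mathcal R(\mathcal P^{(t)},\mathbf b_k^0)$.

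**Part ii).** Choose rounds $k_j\to\infty$ such that $\mathbf b^0_{k_j}$ converges to an endowment $\mathbf b^0$. For every $f$, part i) and Proposition 1 give

$$
J_{\mathcal A}(f)\ge\liminf_jJ(f;\mathcal P^{(t)},\mathbf b^0_{k_j})\ge J(f;\mathcal P^{(t)},\mathbf b^0).
$$

The remaining assertions follow from Theorem 1. ∎

## Appendix E. Proof of Theorem 3

The positive constants $c,C$ may change from line to line. They depend only on $d$ and the data in Assumption 2.

### E.1 Preliminary estimates

Put $\varphi_i=f_i+\lambda^{\star\top}g$, $Y=\sum_i\varphi_i(y_i)$ and $\xi_i=y_i-\bar y$. Every feasible $\mathbf x$ satisfies

$$
f(\mathbf x)\ge\sum_i\varphi_i(x_i)\ge Y+\frac\mu2\|\mathbf x-\mathbf y\|^2. \tag{13}
$$

Call $\varphi_i(x_i)-\varphi_i(y_i)\ge0$ the *loss* of agent $i$. If $\mathbf x\in X^n$ and $\sum_ix_i=n\bar y$, then $\mathbf x$ is feasible and $f(\mathbf x)-Y$ equals the total loss.

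*Lemma 3:* For each nonempty set $I$ of agents, there is a random $\mathbf x^I\in X^I$ with $\sum_{i\in I}(x_i^I-\bar y)=0$ whose total loss $Z_I$ satisfies $\mathbb EZ_I^2\le C$. Moreover, for all $S\subseteq I$,

$$
\Big\|\sum_{i\in S}(x_i^I-\bar y)\Big\|_\infty\le\|\xi(S)\|_\infty+C\frac{|S|}{|I|}\|\xi(I)\|_\infty. \tag{14}
$$

*Proof:* Choose $\rho>0$ such that the ball of radius $\rho$ about $y_i$ lies in $X$ with probability $q>0$. Call such agents flexible. They satisfy $\nabla\varphi_i(y_i)=0$.

Suppose that at least $q|I|/2$ agents of $I$ are flexible and $\|\xi(I)\|\le\rho q|I|/2$. Start from $y_i$ and subtract $\xi(I)$ in equal parts from the flexible agents. Then (14) holds, and smoothness gives $Z_I\le C\|\xi(I)\|^2/|I|$.

Otherwise set $x_i^I=\bar y$, so that (14) holds and $Z_I\le C|I|$. By Hoeffding's inequality, this case has probability at most $Ce^{-c|I|}$. The claim follows from $\mathbb E\|\xi(I)\|^4\le C|I|^2$. ∎

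Taking $I=\mathcal N$ and using (13), we obtain

$$
Y\le f^\star,\qquad\mathbb E[f^\star-Y]\le C. \tag{15}
$$

For finite $S\subset\mathbb Z^d$, let $\partial S$ be the set of lattice edges with exactly one end in $S$.

*Lemma 4:* Let $d\ge2$ and $M\ge3$, and let $\gamma_v$ be independent standard normal variables on $\{-M,\dots,M\}^d$. Put $\theta=3/4$ for $d=2$ and $\theta=1/2$ for $d\ge3$. With maxima taken over nonempty subsets of this cube,

$$
\mathbb P\Big(\max_S\frac{|\gamma(S)|}{|\partial S|}>C(\ln M)^\theta+u\Big)\le Ce^{-cu^2}\qquad(u>0), \tag{16}
$$

$$
\mathbb E\max_S\frac{\gamma(S)}{|\partial S|}\ge c(\ln M)^{3/4}\qquad(d=2). \tag{17}
$$

*Proof:* For $d=2$, (17) follows from [16, Theorem 1.6]. The bound (16) for connected sets follows from [16, Proposition 2.2 and Eq. (11)] and symmetry. It extends to all sets because $\gamma(S)$ and $|\partial S|$ are additive over components.

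For $d\ge3$, let $G$ be the Green function of the lattice Laplacian and put $\phi(v)=\sum_wG(v-w)\gamma_w$. Then $\gamma(S)$ is the sum of the differences $\phi(v)-\phi(v')$ over the edges of $\partial S$, with $v\in S$. Each difference is centered Gaussian. Its variance is at most the Dirichlet energy of $G$, which is $G(0)<\infty$. A union bound over $CM^d$ edges gives (16). ∎

### E.2 Lower bounds

Take the resource $r$ of Assumption 2(c), and put $\zeta_i=g_r(y_i)$. These variables are i.i.d., bounded and centered, with variance $\sigma^2>0$. Comparing second and fourth moments gives $\mathbb E|\zeta(S)|\ge c\sqrt{|S|}$ for every fixed $S$.

Fix an algorithm with deadline $t$ and a round $k\ge t$. Put $\varepsilon=\mathbb E[f(\mathbf x_k)-Y]/n$. By (13) and the Cauchy–Schwarz inequality,

$$
\mathbb E\sum_i|g_r(x_{i,k})-\zeta_i|\le Cn\sqrt\varepsilon. \tag{18}
$$

Let $S$ maximize $\zeta(S)-B|\partial_tS|$. Apply (7) to the runs for $f$ and for an independent copy $f'$. Since $S$ is independent of $f'$, we have $\mathbb E\zeta'(\mathcal N\setminus S)=0$. Using (18) for both runs gives

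$$
\Gamma:=\frac1n\mathbb E\max_S\big[\zeta(S)-B|\partial_tS|\big]\le C\sqrt\varepsilon.
$$

This holds for all $k\ge t$, and there are finitely many profiles. Together with (15), it yields

$$
\operatorname{gap}(t)\ge c\Gamma^2-C/n. \tag{19}
$$

Let $\Gamma_R$ be the expected maximum of $\zeta(S)-B|\partial_tS|$ over all subsets of a cube of side $R$, including the empty set, with collars taken in $\mathbb Z^d$. The collar of a union lies in the union of the collars. Packing disjoint cubes into the grid therefore gives

$$
\Gamma\ge\Gamma_R/(2R)^d\qquad(R\le N).
$$

In the following cases, $K$ is a sufficiently large integer constant.

**Case $d=1$.** Take $R=Kt^2$. The whole interval $I$ has $|\partial_tI|\le4t$, so

$$
\Gamma_R\ge\mathbb E\zeta(I)_+-4Bt\ge c\sqrt K\,t-4Bt\ge t.
$$

Hence $\Gamma\ge c/t$.

**Case $d\ge3$.** Take $R=Kt$, and choose $v>0$ with $\mathbb P(\zeta_i\ge v)>0$. With probability at least $e^{-CR^d}$, all $\zeta_i$ in the cube are at least $v$. The whole cube then has value at least $vR^d-CtR^{d-1}\ge vR^d/2$. Hence $\Gamma\ge e^{-Ct^d}$.

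**Case $d=2$.** Take a square made of $(2M+1)^2$ blocks of side $w\ge t$. A set $S$ of blocks has a collar of at most $(w+2t)(2t+1)|\partial S|\le9wt|\partial S|$ agents, where $\partial S$ is taken in the lattice of blocks.

By the $L^1$ Berry–Esseen bound [23], each block sum can be coupled with a standard normal variable $\gamma_Q$ so that

$$
\mathbb E|\zeta(Q)-\sigma w\gamma_Q|\le\mathbb E|\zeta_1|^3/\sigma^2.
$$

Use independent couplings for different blocks. Choose the better of the empty set and the maximizer in (17). Since the latter has $|\partial S|\ge1$,

$$
\Gamma_R\ge w\big(c\sigma(\ln M)^{3/4}-9Bt\big)-C(2M+1)^2.
$$

With $M=\lceil\exp(Kt^{4/3})\rceil$, the bracket is at least $1$. With $w=\lceil C(2M+1)^2\rceil+t$, we get $\Gamma_R\ge1$ and $R=(2M+1)w\le\exp(Ct^{4/3})$. Hence $\Gamma\ge\exp(-Ct^{4/3})$.

In each case, (19) proves the lower bound in (8) when $R\le N$. When $R>N$, a large $C$ gives $\psi_d(Ct)\le R^{-d}<1/n$, and the bound is trivial.

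**One layer.** Each cell satisfies $\sum_{i\in U}g_r(x_i)\le\beta_U$, where the $\beta_U$ are constants with sum zero. Also $|U|\le Ct^d$. Applying (18) to the optimal decision of the cascade gives

$$
Cn\sqrt\varepsilon\ge\sum_U\mathbb E(\zeta(U)-\beta_U)_+=\frac12\sum_U\mathbb E|\zeta(U)-\beta_U|\ge\frac14\sum_U\mathbb E|\zeta(U)|\ge cnt^{-d/2}.
$$

With (15), this proves the second assertion of ii).

### E.3 Upper bounds

Put $s=\lfloor t/(4d(2d+1))\rfloor$. If $N<s$, the whole grid can serve as one cell, and the gap is zero. Otherwise, divide each axis into intervals with lengths in $[s,2s)$. Their products, called blocks, form a grid.

Split the edges of the block grid into $2d$ matchings. Each matching gives a layer whose cells are the unions of matched pairs and the unmatched blocks. Add a last layer whose cells are the blocks. Then $L=2d+1$ and $D=4ds$, so $LD\le t$.

By Assumption 2(b), $\bar y\in\operatorname{int}X$. Choose $\kappa>0$ with $\bar y+[-2d\kappa,2d\kappa]^p\subseteq X$. Call $\mathbf x\in X^n$ *routable* if some $\mathbb R^p$-valued flow on the block grid has sup norm at most $\kappa s^d$ on each edge and net inflow $\sum_{i\in Q}(x_i-\bar y)$ at each block $Q$.

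Every routable $\mathbf x$ belongs to $\mathcal R(\mathcal P,0)$. Indeed, for $i\in Q$ and $0\le h\le2d$, let

$$
x_i^h=\bar y+\frac{\text{net inflow to }Q\text{ through the first }h\text{ matchings}}{|Q|}\in X,
$$

and let $x_i^{L}=x_i$. The shares $b_i^h=g(x_i^h)-g(\bar y)\succcurlyeq g(x_i^h)$ satisfy (4), because $g$ is affine. By Theorem 1 and (15), it remains to construct a routable decision with small expected loss. Let $\kappa_1>0$ be a sufficiently small constant.

**Case $d=1$.** Call an interval $I$ *calm* if $\|\xi(S)\|_\infty\le\kappa_1s$ for all its initial segments $S$. Hoeffding's maximal inequality gives

$$
\mathbb P(I\text{ is not calm})\le Ce^{-cs^2/|I|}.
$$

For large $s$, singletons are always calm.

Divide the path into $\lceil n/s^2\rceil$ intervals of length at most $s^2$. Halve every interval that is not calm, as evenly as possible, and repeat until all are calm. Use $\mathbf x^I$ on each final interval $I$. By (14), all partial sums of $x_i-\bar y$ have sup norm at most $C\kappa_1s\le\kappa s$. Thus $\mathbf x$ is routable.

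An interval of generation $j$ that is not a singleton has length at most $2s^2/2^j$. Its children are used only if it is not calm. By Lemma 3 and the Cauchy–Schwarz inequality, the expected total loss is at most

$$
C\Big\lceil\frac n{s^2}\Big\rceil\Big(1+\sum_{j\ge0}2^{j+1}e^{-c2^j}\Big)\le C\Big(\frac n{s^2}+1\Big).
$$

This proves the upper bound for $d=1$. The vertices of any connected graph can be ordered so that consecutive ones are at distance at most three [24]. The same construction along this order, with $\lfloor s/3\rfloor$ in place of $s$, proves iii).

**Case $d\ge2$.** Put $M=\lfloor\exp(c_1s^{d/(2\theta)})\rfloor$, where $c_1>0$ is chosen below. Note that $d/(2\theta)$ equals $4/3$ for $d=2$ and $d$ for $d\ge3$. Let $M'$ be the smaller of $M$ and the side of the block grid. Divide the block grid into boxes with sides in $[M',2M')$. There are at most $1+n/M^d$ boxes.

Call a box $\Lambda$ *calm* if

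$$
\|\xi(S)\|_\infty\le\kappa_1s^d|\partial S|\quad\text{for every set }S\text{ of its blocks}, \tag{20}
$$

where $\xi(S)$ sums over the agents in these blocks.

We first bound the probability that (20) fails. A centered variable bounded by $a$ is dominated in convex order by $a$ times a random sign, and hence by $a\sqrt{\pi/2}$ times a standard normal variable. By independence, the block sums of one coordinate of $\xi$ are jointly dominated in convex order by $(Cs^{d/2}\gamma_Q)_Q$.

Let $V$ be the maximum of $|\xi(S)|/|\partial S|$ for that coordinate, and let $V_\gamma$ be the corresponding Gaussian maximum. Both are convex functions of the block variables. With $a_0=\kappa_1s^d/2$,

$$
\mathbb P(V>2a_0)\le\frac{\mathbb E(V-a_0)_+}{a_0}\le\frac{\mathbb E(Cs^{d/2}V_\gamma-a_0)_+}{a_0}\le Ce^{-cs^d}.
$$

The last step follows from (16) when $c_1$ is small, because $(\ln M)^\theta\le c_1^\theta s^{d/2}$. A union bound over the coordinates shows that a box is calm except with probability $Ce^{-cs^d}$.

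Use $\mathbf x^\Lambda$ on calm boxes and $\bar y$ on the others. To verify routability, take a calm box and a set $S$ containing at most half of its blocks. Here $|S|$ counts blocks, and $\partial_\Lambda S$ denotes the boundary edges inside $\Lambda$. We have

$$
|S|\le CM'|\partial_\Lambda S|,\qquad|\partial S|\le C|\partial_\Lambda S|. \tag{21}
$$

For the first bound, join each pair of blocks by the path that corrects coordinates in order. Each edge lies on at most $CM'^{d+1}$ such paths, and at least $|S|M'^d/2$ of them cross $\partial_\Lambda S$. For the second, every axis-parallel line of $\Lambda$ that meets $S$ either contains an edge of $\partial_\Lambda S$ or lies in $S$. There are at most $d|S|/M'$ lines of the latter kind, and each line contributes at most two edges leaving $\Lambda$.

Combining (14), (20), (21) and $|\partial\Lambda|\le CM'^{d-1}$, the sum of $x_i-\bar y$ over the agents in $S$ has sup norm at most

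$$
\kappa_1s^d\big(|\partial S|+C|S|/M'\big)\le\kappa s^d|\partial_\Lambda S|.
$$

The sum over $\Lambda$ is zero, so this final bound also holds for complements. Gale's theorem, applied to each coordinate, gives the required flow inside $\Lambda$. Thus $\mathbf x$ is routable.

By Lemma 3, its expected total loss is at most

$$
C(1+n/M^d)+Cne^{-cs^d}\le C+n\,\psi_d(t/C)
$$

for $t\ge C$. This completes the proof. ∎

## Appendix F. Proof of Theorem 4

**Part i).** Apply (7) to $g$ and to $-g$ for the two runs, and let $k\to\infty$. Since $\sum_ig_i(x_i^0)=0$, the result is (10).

**Part ii).** Put $u_i^0=g_i(x_i^0)$. We first show that each $\mathbf x'\in\mathcal X_t$ admits transfers $F_{ij}=-F_{ji}\in\mathbb R^m$, between agents at distance at most $2t$, such that

$$
g_i(x_i')=u_i^0+\sum_jF_{ij},\qquad\sum_j|F_{ij}|\preccurlyeq3B\mathbf 1. \tag{22}
$$

Treat each resource separately. Give node $i$ the corresponding component of $g_i(x_i')-u_i^0$ as its supply. For each agent $j$, add an arc $j^-\to j^+$ of capacity $B$. Also add arcs $i\to j^-$ and $j^+\to i$ of infinite capacity for all $i\in\mathcal N_t(j)$.

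Consider a node set with finite outgoing capacity, and let $S$ be the set of agent nodes it contains. For each $j\in\partial_tS$, it must contain $j^-$ and omit $j^+$. Its outgoing capacity is therefore at least $B|\partial_tS|$. By (10) and Gale's theorem, a flow exists.

Decompose the flow into paths from positive to negative supplies, discarding cycles. Replace a path from $i$ to $i'$ through the arcs of $j_1,\dots,j_q$ by the walk $i,j_1,\dots,j_q,i'$. Each step of this walk has length at most $2t$. Each agent is an endpoint for at most $B$ units and an intermediate point for at most $B$ units. The net transfers along these walks satisfy (22).

Now define the algorithm. The agents relay their costs and use a common rule to select a minimizer $\mathbf x'$ over the nonempty compact set $\mathcal X_t$, together with transfers satisfying (22). Agent $i$ stores $x_i'\in X_i$ and the transfers $F_{ij}$ with $j>i$, so antisymmetry holds for every memory content. Initially, $\mathbf x'=\mathbf x^0$ and $F=0$, and all relay copies agree with these values.

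Call agent $i$ *consistent* if it satisfies (22) and $g_i(x_i')+[-\rho,\rho]^m\subseteq g_i(X_i)$. Let $I$ be the set of inconsistent agents and let $K=\lceil3B/\rho\rceil$. Put

$$
\pi_i=\min\Big\{1,\frac{\operatorname{dist}(i,I)}{2tK}\Big\},\qquad u_i=u_i^0+\sum_j\min\{\pi_i,\pi_j\}F_{ij},
$$

with $\pi_i=1$ if $I$ is empty. Antisymmetry gives $\sum_iu_i=0$.

We claim that $u_i\in g_i(X_i)$. An inconsistent agent has $u_i=u_i^0$. For a consistent agent, $|\pi_i-\pi_j|\le1/K$ whenever $\operatorname{dist}(i,j)\le2t$, so

$$
\big\|u_i-(1-\pi_i)u_i^0-\pi_ig_i(x_i')\big\|_\infty\le3B/K\le\rho.
$$

The claim follows from convexity of $g_i(X_i)$. Agent $i$ outputs a point of $\{x\in X_i:g_i(x)=u_i\}$ nearest to $x_i'$. These outputs are feasible for all stored values.

The output of agent $i$ depends only on values stored within distance $2t(K+2)$. Evaluating it on relay copies of that age gives anytime feasibility and deadline $2t(K+2)$. Since $B\ge2\rho$, this is at most $9Bt/\rho$. Once the true costs have propagated, all agents are consistent and the output is $\mathbf x'$. ∎

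## References

[1] W. Wu, S. Zhu, C. Chen and X. Guan. Distributed constraint-coupled resource allocation: Anytime feasibility and violation robustness. arXiv:2508.02164, 2025.

[2] L. Xiao and S. Boyd. Optimal scaling of a gradient method for distributed resource allocation. *J. Optim. Theory Appl.*, 129, 2006.

[3] X. Wu, S. Magnússon and M. Johansson. Distributed safe resource allocation using barrier functions. *Automatica*, 153, 2023.

[4] C. Liu, X. Tan, X. Wu, D. V. Dimarogonas and K. H. Johansson. Achieving violation-free distributed optimization under coupling constraints. arXiv:2404.07609, 2024.

[5] P. Mestres and J. Cortés. Distributed and anytime algorithm for network optimization problems with separable structure. *Proc. IEEE CDC*, 2023.

[6] T. Luo, Y. Wu, F. Chen and H. Qi. Timed recovery safe gradient flows for constrained nonlinear programming. arXiv:2610.32089, 2026.

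[7] D. Yarmoshik, N. T. Nguyen, A. Rogozin and A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.

[8] H. Kakugawa and T. Masuzawa. A self-stabilizing minimal dominating set algorithm with safe convergence. *Proc. IPDPS*, 2006.

[9] C. Lenzen, J. Suomela and R. Wattenhofer. Local algorithms: Self-stabilization on speed. *Proc. SSS*, 2009.

[10] L. Poirier and V. Salo. Contractible subshifts. arXiv:2401.16774, 2024.

[11] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

[12] M. Ghaffari, F. Kuhn and Y. Maus. On the complexity of local distributed graph problems. *Proc. STOC*, 2017.

[13] C.-H. Liu. Assouad–Nagata dimension of minor-closed metrics. arXiv:2308.12273, 2023.

[14] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

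[15] P. W. Shor and J. E. Yukich. Minimax grid matching and empirical measures. *Ann. Probab.*, 19, 1991.

[16] J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.*, 172, 2023. Numbering follows arXiv:2011.08768 (July 2022).

[17] Y. Kanoria, A. Montanari, D. Tse and B. Zhang. Distributed storage for intermittent energy sources: Control design and performance limits. arXiv:1110.4441, 2011.

[18] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40, 2011.

[19] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM J. Imaging Sci.*, 5, 2012.

[20] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Programming Study*, 14, 1981.

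[21] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[22] D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 7, 1957.

[23] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38, 2010.

[24] J. J. Karaganis. On the cube of a graph. *Canad. Math. Bull.*, 11, 1968.
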